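# Sparse Fixed Points of Newton's Method with Soft-Thresholding: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the recovery of the edges of a network with adjacency matrix $\mathbf A$ from the data $\mathbf C=\exp(\mathbf A)+\mathbf N$, where $\mathbf N$ represents noise. De la Cruz Cabrera, Jin, and Reichel showed that a Newton iteration with soft-thresholding has a fixed point with the sparsity pattern of $\mathbf A$, provided that a Jacobian matrix indexed by the edges is nonsingular, the noise is small, and the threshold is suitably chosen. We derive their theorem from one identity and one application of the contraction principle. Under the same hypothesis, the argument covers every sufficiently small threshold, tolerates noise up to a small constant multiple of the threshold, and gives local uniqueness. We also verify the hypothesis in a few lines for directed acyclic graphs, where it was known to hold, and for undirected graphs.

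## 1 Introduction

An unweighted network with nodes $v_1,\dots,v_n$ is described by its adjacency matrix $\mathbf A=[a_{ij}]\in\{0,1\}^{n\times n}$, in which $a_{ij}=1$ precisely when an edge points from $v_i$ to $v_j$. The network is undirected when $\mathbf A$ is symmetric. The entries of $\exp(\mathbf A)$ are weighted counts of walks, and they measure how well pairs of nodes communicate; see Estrada and Hatano [2].

De la Cruz Cabrera, Jin, and Reichel [1] study the inverse problem of finding the edges when only

$$\mathbf C=\exp(\mathbf A)+\mathbf N$$

is available, with $\mathbf N\in\mathbb R^{n\times n}$ unknown. They analyze the following version of Newton's method with soft-thresholding (NST):

$$\mathbf A_{k+1}=\mathbf S_\mu\big(\mathbf A_k-\mathbf I+\exp(-\mathbf A_k)\mathbf C\big). \tag{1}$$

Here $\mu>0$, and $\mathbf S_\mu$ replaces each entry $x$ by $\operatorname{sign}(x)\max\{|x|-\mu,0\}$.

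Their main result [1, Theorem 1] assumes that a matrix $\mathbf K$, recalled in Subsection 2.2, is nonsingular. It provides $\eta>0$ such that, for each $\mathbf N$ with Frobenius norm $\|\mathbf N\|_F<\eta$, there is a $\mu>0$ for which (1) has a fixed point

$$(1-\mu)\mathbf A+\mathbf B,\qquad b_{ij}=0\ \text{ if } a_{ij}=0,\qquad |b_{ij}|<\mu\ \text{ if } a_{ij}=1. \tag{2}$$

The substance of the theorem lies in the range $\mu\le 1/2$ used in [1, Proposition 2], where (2) has exactly the sparsity pattern of $\mathbf A$. (For large $\mu$, the zero matrix is a fixed point of the form (2).) We prove the theorem with $\mu\le1/2$.

The proof in [1] is the only earlier one that we know. It reduces the problem to $n^2$ equations and embeds them in a map of $2n^2+1$ variables, among them $\mu$ and $\mathbf N$. It then applies the inverse function theorem, examines the block structure of the Jacobian and of its inverse, and ends with a neighborhood argument. We keep $\mu$ and $\mathbf N$ fixed and solve only for $\mathbf B$. A single Taylor remainder then yields the existence of $\mathbf B$, the bound on its entries, and the removal of all spurious edges.

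Two ingredients come from [1] and are proved again below: a first-order cancellation in $\mu$, which here takes the form (4), and the entrywise evaluation of $\mathbf S_\mu$. Solving on the true support and checking the other entries afterwards is the primal-dual witness technique of Wainwright [6]. For the graphical lasso, Ravikumar et al. [4, Lemma 6] combine this technique with a Taylor remainder and Brouwer's theorem, and Waghmare et al. [5, Lemma 8] use the contraction principle in place of Brouwer's theorem. We adapt this approach to (1). The incoherence condition that it usually requires is not needed, because of (4).

Section 2 introduces the derivative that we need. Section 3 proves the theorem and applies it to random noise and to acyclic and undirected graphs. Section 4 contains concluding remarks.

## 2 Some properties of the matrix exponential

We write $\|\mathbf H\|_{\max}=\max_{i,j}|h_{ij}|$. All $O(\cdot)$ estimates refer to this norm or to the operator norm it induces, and their implied constants depend only on $\mathbf A$.

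### 2.1 The Fréchet derivative

The function

$$\boldsymbol\Phi(\mathbf H)=\exp(-\mathbf A-\mathbf H)\exp(\mathbf A)-\mathbf I$$

is smooth and vanishes at $\mathbf H=\mathbf 0$. Let $\mathbf L$ be its Fréchet derivative at that point. For $\|\mathbf H\|_{\max}\le1$, Taylor's theorem gives

$$\boldsymbol\Phi(\mathbf H)=\mathbf L(\mathbf H)+\mathbf Q(\mathbf H),\qquad \mathbf Q(\mathbf H)=O(\|\mathbf H\|_{\max}^2),\qquad \mathbf Q'(\mathbf H)=O(\|\mathbf H\|_{\max}). \tag{3}$$

Differentiating $\boldsymbol\Phi(t\mathbf A)=\exp(-t\mathbf A)-\mathbf I$ at $t=0$ shows that

$$\mathbf L(\mathbf A)=-\mathbf A. \tag{4}$$

### 2.2 Restriction to the edges

Let $\mathcal S$ be the space of real $n\times n$ matrices that vanish wherever $\mathbf A$ does. Let $\mathbf P$ be the projection onto $\mathcal S$ that keeps the entries on the edges and sets the others to zero. Define the linear map

$$\mathbf K:\mathcal S\to\mathcal S,\qquad \mathbf K(\mathbf B)=\mathbf P\mathbf L(\mathbf B).$$

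The matrix called $\mathbf K$ in [1] consists of the partial derivatives of the edge entries of

$$\exp\big(-(1-\mu)\mathbf A-\mathbf B\big)\mathbf C-\mathbf I-\mu\mathbf A$$

with respect to the edge entries of $\mathbf B\in\mathcal S$, at $\mathbf B=\mathbf N=\mathbf 0$ and $\mu=0$. For $\mathbf N=\mathbf 0$ and $\mu=0$, this expression is $\boldsymbol\Phi(\mathbf B)$. That matrix therefore represents our map up to transposition, and the hypothesis of [1, Theorem 1] says exactly that our $\mathbf K$ is nonsingular.

## 3 Fixed points of the NST method

### 3.1 Existence and local uniqueness

THEOREM 1. *Let $\mathbf A\in\{0,1\}^{n\times n}$, and assume that $\mathbf K$ is nonsingular. There is a constant $c\in(0,1/2]$, depending only on $\mathbf A$, such that whenever*

$$0<\mu\le c,\qquad \|\mathbf N\|_F\le c\mu, \tag{5}$$

*the iteration (1) has exactly one fixed point of the form (2).*

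The choice $\mu=c$ and $\eta=c^2$ gives [1, Theorem 1].

*Proof.* Assume (5), with $c\le1/2$ to be chosen. For $\mathbf B$ in the cube $\mathcal B=\{\mathbf B\in\mathcal S:\|\mathbf B\|_{\max}\le\mu\}$, put

$$\mathbf X=(1-\mu)\mathbf A+\mathbf B,\qquad \mathbf R(\mathbf B)=\mathbf Q(\mathbf B-\mu\mathbf A)+\exp(-\mathbf X)\mathbf N.$$

We have $\exp(-\mathbf X)\mathbf C-\mathbf I=\boldsymbol\Phi(\mathbf B-\mu\mathbf A)+\exp(-\mathbf X)\mathbf N$. By (3) and (4), the Newton step from $\mathbf X$ is therefore

$$\mathbf X-\mathbf I+\exp(-\mathbf X)\mathbf C=\mathbf A+\mathbf B+\mathbf D,\qquad\text{where}\quad \mathbf D=\mathbf L(\mathbf B)+\mathbf R(\mathbf B). \tag{6}$$

The matrix $\mathbf D$ vanishes on the edges if and only if

$$\mathbf B=-\mathbf K^{-1}\mathbf P\mathbf R(\mathbf B). \tag{7}$$

The entries of $\mathbf X$ lie in $[0,1]$, so $\exp(-\mathbf X)$ and its derivative with respect to $\mathbf B$ are $O(1)$. Also, $\|\mathbf B-\mu\mathbf A\|_{\max}\le2\mu\le1$. Hence (3) and (5) give

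$$\mathbf R=O(\mu^2+c\mu)=O(c\mu),\qquad \mathbf R'=O(\mu+c\mu)=O(c)\qquad\text{on }\mathcal B.$$

For small $c$, the right-hand side of (7) is thus a contraction of the closed convex set $\mathcal B$ into itself, and (7) has a unique solution in $\mathcal B$. For this solution, $\mathbf B=O(c\mu)$ by (7), and then $\mathbf D=O(c\mu)$. Decreasing $c$ if necessary makes all entries of $\mathbf B$ and $\mathbf D$ smaller than $\mu$ in modulus.

Now apply $\mathbf S_\mu$ to (6). On an edge, the entry is $1+b_{ij}>1-\mu\ge\mu$, and it becomes $1-\mu+b_{ij}$. Elsewhere, the entry is $d_{ij}$, and it becomes $0$. The result is $\mathbf X$, which is therefore a fixed point of the form (2).

Conversely, any fixed point of the form (2) is positive on the edges, so its entries there equal $1+b_{ij}$ before thresholding. By (6), its matrix $\mathbf D$ vanishes on the edges, and its matrix $\mathbf B$ is the unique solution of (7). ■

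The result for random noise [1, Corollary 1] follows by the same use of Markov's inequality as in [1].

COROLLARY 1. *Assume that $\mathbf K$ is nonsingular, let $c$ be as in Theorem 1, and let $0<\mu\le c$. If the entries of $\mathbf N$ are random with mean $0$ and variance $\sigma^2$, then (1) has a fixed point of the form (2) with probability at least $1-n^2\sigma^2/(c\mu)^2$.*

*Proof.* The expectation of $\|\mathbf N\|_F^2$ is $n^2\sigma^2$, so (5) fails with probability at most $n^2\sigma^2/(c\mu)^2$. ■

### 3.2 Acyclic and undirected graphs

The acyclic case of the next result is [1, Theorem 2]. The undirected case supplies a further class of graphs, as anticipated in [1, Remark 2].

THEOREM 2. *If $\mathbf A$ is the adjacency matrix of a directed acyclic graph or of an undirected graph, then $\mathbf K$ is nonsingular. Consequently, Theorem 1 and Corollary 1 apply.*

*Proof.* The Fréchet derivative of the exponential at $\mathbf M$ in the direction $\mathbf E$ is $\int_0^1\exp(s\mathbf M)\,\mathbf E\exp((1-s)\mathbf M)\,ds$; see [3, Chapter 10]. Thus

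$$\mathbf L(\mathbf B)=-\int_0^1\exp(-s\mathbf A)\,\mathbf B\exp(s\mathbf A)\,ds. \tag{8}$$

Let $\mathbf B\in\mathcal S$ be nonzero. We show that $\mathbf K(\mathbf B)\ne\mathbf 0$.

If the graph is acyclic, number the nodes so that $\mathbf A$ is strictly upper triangular. Then the matrices $\exp(\pm s\mathbf A)$ are upper triangular with unit diagonal. Choose $b_{ij}\neq0$ with $j-i$ minimal. The $(i,j)$ entry of the integrand in (8) is $b_{ij}$ plus a linear combination of the other entries $b_{k\ell}$ with $k\ge i$ and $\ell\le j$. These vanish, since $\ell-k<j-i$. As $(i,j)$ is an edge, the $(i,j)$ entry of $\mathbf K(\mathbf B)$ is $-b_{ij}\ne0$.

If $\mathbf A$ is symmetric, then (8) and the cyclic property of the trace give

$$\operatorname{Tr}\{\mathbf B^T\mathbf K(\mathbf B)\}=\operatorname{Tr}\{\mathbf B^T\mathbf L(\mathbf B)\}=-\int_0^1\big\|\exp(-s\mathbf A/2)\,\mathbf B\exp(s\mathbf A/2)\big\|_F^2\,ds<0.$$

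Hence $\mathbf K(\mathbf B)\ne\mathbf 0$ in this case as well. ■

REMARK 1. The noise tolerance (5) is possible only when $\mathbf K$ is nonsingular. Suppose that $\mathbf K$ is singular, and fix $c\in(0,1/2]$. Choose $\mathbf Y\in\mathcal S$ orthogonal to the range of $\mathbf K$ in the trace inner product, with $\|\exp(\mathbf A)\mathbf Y\|_F=1$, and let $\mathbf N=c\mu\exp(\mathbf A)\mathbf Y$. Then $\mathbf R=c\mu\mathbf Y+O(\mu^2)$ on $\mathcal B$. By (6), a fixed point of the form (2) would satisfy $\mathbf K(\mathbf B)+\mathbf P\mathbf R(\mathbf B)=\mathbf 0$. Taking the inner product with $\mathbf Y$ gives $c\mu\|\mathbf Y\|_F^2=O(\mu^2)$, which fails for small $\mu$.

## 4 Conclusion

Soft-thresholding shrinks $\mathbf A$ to $(1-\mu)\mathbf A$, and by (4) the Newton step undoes this shrinkage to first order. When $\mathbf K$ is nonsingular and (5) holds, a contraction absorbs the remaining error on the edges, and the threshold removes it elsewhere. This proves the fixed point theorem of [1]. Like that theorem, our results make no assertion about convergence of the iterates (1).
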